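# Nonlinear $P_*(\kappa)$ complementarity problems are hard for every $\kappa>0$: an exponential oracle lower bound over Cartesian products of symmetric cones and UEOPL-completeness on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Cartesian $P_*(\kappa)$ property does not make a nonlinear complementarity problem tractable, however small $\kappa>0$ is. For every $0<\kappa\le\frac12$ and every product of $m\ge2$ symmetric cones, we construct continuously differentiable, nonexpansive, uniquely solvable Cartesian $P_*(\kappa)$ instances. Every randomized algorithm that accesses the map through local evaluations needs at least $2^m-2$ of them to reach an accuracy $\varepsilon$ with $\log\varepsilon^{-1}=O(m^3\log m+m^2\log\kappa^{-1})$. In contrast, polynomially many evaluations suffice for monotone maps and for affine maps. For piecewise linear maps on the unit cube given by Boolean circuits, we prove that the total version of the problem is UEOPL-complete for every fixed $\kappa>0$. The complexity of the linear problem with large handicap is not settled here.

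**Keywords:** nonlinear complementarity problem, Cartesian $P_*(\kappa)$ property, Cartesian product of symmetric cones, oracle complexity, unique end of potential line.

## 1 Introduction

The $P_*(\kappa)$ property of Kojima, Megiddo, Noma and Yoshise [1] is the standard relaxation of monotonicity in the theory of interior-point methods (IPMs). Luo and Xiu [2] gave IPMs for its blockwise form over Cartesian products of symmetric cones. Asadi, Mansouri, Darvay, Zangiabadi and Mahdavi-Amiri [3] treated horizontal linear problems with a large neighborhood and an infeasible start. Their bound for the Nesterov–Todd direction is $O((1+4\kappa)^3r^{3/2}\log\varepsilon^{-1})$ iterations, where $r$ is the rank. Over the orthant, E.-Nagy and Végh [4] recently replaced the handicap $\kappa$ by its best value under row scalings, and Ma, Végh and Vladu [5] reduced the dependence to $\sqrt{1+\kappa}$. In all these results, leaving the monotone class costs a factor polynomial in $1+\kappa$.

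The same inequality defines a class of nonlinear maps [6]. The polynomial IPMs for such maps [7, 8] require an additional smoothness condition in the local scaling. For monotone maps no such condition is needed: cutting-plane methods use polynomially many evaluations in the dimension and in $\log\varepsilon^{-1}$ [9, 10]. Polynomially many evaluations also suffice for fixed points of $\ell_p$-contractions [11, 12], which form another well-known subclass of $P$-function problems. Exponential lower bounds are known for Brouwer fixed points [13] and continuous local search [14], but those constructions do not provide the $P$ property. It is therefore natural to ask whether the $P_*(\kappa)$ inequality is itself a reason for tractability, as monotonicity is.

We answer this question negatively. Theorem 6.1 gives a lower bound of $2^m-2$ local evaluations over any product of $m$ symmetric cones, for every $0<\kappa\le\frac12$, at an accuracy of polynomially many bits. The maps are continuously differentiable and nonexpansive, and a well-centered strictly feasible point is known in advance. Thus no extension of the algorithms in [1–5] to all Lipschitz $P_*(\kappa)$ maps can keep a polynomial bound. Some assumption such as those in [7, 8] is necessary.

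Theorem 6.2 determines the complexity for piecewise linear maps on the cube given by circuits. The problem is complete for the class UEOPL of Fearnley, Gordon, Mehta and Savani [15], who showed that this class contains the $P$-matrix linear complementarity problem (LCP). To our knowledge, no complementarity problem was previously known to be complete for it.

Several ingredients have earlier sources. We store a long computation in $m$ registers as in Bennett's pebbling strategy [16], which is used for total search problems in [14, 15, 17]. Revealing a direction only near a hidden curve is the idea of the herringbone instances in [18]. The membership proof combines nested bisection, as in [15], with the encoding of a recursion stack from [19].

The main new step is Lemma 4.1. In Vandermonde coordinates, every small perturbation of a vector can be absorbed by a diagonal scaling near the identity, up to a triangular error. A monotone map with sufficiently graded stiffness tolerates that error. It therefore stays $P_*(\kappa)$ after an arbitrary small Lipschitz change of variables, and this change of variables carries the computation.

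Section 2 fixes the notation. Section 3 states the problem and constructs the instances. Section 4 bounds their handicap, and Section 5 determines what an evaluation reveals. Section 6 proves the two theorems, and Section 7 concludes.

## 2 Symmetric Cones and their Cartesian Products

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$, $m\ge2$, be a product of Euclidean Jordan algebras [20], with cone of squares $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_m$. We write $x=(x^{(1)},\dots,x^{(m)})$, denote the unit element by $e$, and use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ with its norm $\|\cdot\|$. Each $\mathcal K_\nu$ is self-dual, and $\|e^{(\nu)}\|\ge1$. The map
$$E:\mathbb R^m\to\mathcal J,\qquad (E\xi)^{(\nu)}=\xi_\nu\,e^{(\nu)}/\|e^{(\nu)}\|,$$
is an isometry and sends $\mathbb R^m_+$ into $\mathcal K$. For the orthant, $\mathcal J_\nu=\mathbb R$ and $E$ is the identity.

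On $\mathbb R^m$, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-one vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We put $t^+=\max\{t,0\}$, and a maximum over an empty set is $0$.

## 3 The Nonlinear Cartesian $P_*(\kappa)$ Problem and the Instances

Given $F:\mathcal J\to\mathcal J$, the problem is to find $x,s$ with
$$s=F(x),\qquad x\in\mathcal K,\qquad s\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$
A pair $(x,s)\in\mathcal K\times\mathcal K$ is an *$\varepsilon$-solution* if $\langle x,s\rangle\le\varepsilon$ and $\|s-F(x)\|\le\varepsilon$. For $x,x'\in\mathcal J$, let
$$P_\nu(x,x')=\big\langle (x-x')^{(\nu)},(F(x)-F(x'))^{(\nu)}\big\rangle .$$
We call $F$ *Cartesian $P_*(\kappa)$ with modulus $\sigma$* if, for all $x,x'$,
$$\sum_\nu P_\nu(x,x')+4\kappa\sum_\nu P_\nu(x,x')^+\ \ge\ \sigma\|x-x'\|^2. \tag{2}$$
For $\sigma=0$ and affine $F$, this is the condition of [2, 3]. For $\sigma>0$, $F$ is a uniform $P$-function on the product. If it is also continuous, then (1) has exactly one solution [21, Proposition 3.5.10].

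In Sections 3–5 we assume $0<\kappa\le\frac12$. Then $(1+\kappa)/(1-\kappa)\le1+4\kappa$. Hence (2) holds for a pair $x,x'$ whenever there are weights, possibly depending on the pair, such that
$$d_\nu\in[1-\kappa,1+\kappa],\qquad \sum_\nu d_\nu P_\nu(x,x')\ge\sigma\|x-x'\|^2. \tag{3}$$

A *local evaluation* at $x$ returns the germ of $F$ at $x$. In particular, it returns the value and all derivatives that exist there.

### 3.1 Storing a line in $m$ registers

Let $N=2^m-1$ and let $H$ be a positive integer. A *line* is a sequence $v_0,\dots,v_N$ of *labels* in $\{1,\dots,H\}$. Fix a line. For $p\in\mathbb R^m$, put $a_m=0$ and define, for $j=m,\dots,1$,
$$t_j=v_{a_j+2^{j-1}},\qquad b_j=\Big||p_j-t_j|-\tfrac14\Big|,\qquad 
a_{j-1}=\begin{cases}a_j+2^{j-1},&|p_j-t_j|<\frac14,\\ a_j,&\text{otherwise.}\end{cases}$$
In the first case we say that register $j$ is *set*. Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. The *target* of register $j$ is
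$$\tau_j(p)=t_j\prod_{i>j}\psi(8m\,b_i-j)\ \in[0,H]. \tag{4}$$
It depends only on $p_{j+1},\dots,p_m$. Register $j$ is *live* at $p$ if $8m\,b_i\ge j$ for all $i>j$.

**Lemma 3.1.** If register $j$ is not live at $p$, then $\tau_j$ vanishes near $p$. If it is live, then $t_j,\dots,t_m$ are constant near $p$. The function $\tau_j$ is continuously differentiable, $|\partial_i\tau_j|\le12mH$, and its gradient has a Lipschitz constant polynomial in $m$ and $H$.

*Proof.* If $b_l>0$ for all $l>i$, downward induction shows that $a_l$ and $t_l$ are constant near $p$ for all $l\ge i$. This proves the second claim. For the first, take the largest $i>j$ with $8mb_i<j$. Then $b_i$ is continuous near $p$, so its factor in (4) vanishes there.

Thus $\tau_j$ is locally either zero or a fixed label times a product of translates of $t\mapsto\psi(8m||t|-\frac14|-j)$. This function is constant near $t=0$ and near $t=\pm\frac14$. Its derivative is bounded by $12m$ and is $O(m^2)$-Lipschitz. The remaining claims follow. $\square$

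**Lemma 3.2.** Let $0\le k\le m$. Suppose that $8mb_i\ge k+1$ for all $i>k$, and that $|p_l-\tau_l(p)|\le\frac18$ for all $l\le k$. Then registers $1,\dots,k$ are set, and $a_0=a_k+2^k-1$. In particular, if $\|p-\tau(p)\|_\infty\le\frac18$, then $v_N$ is the integer nearest to $p_1$.

*Proof.* We prove $|p_l-t_l|\le\frac18$ for $l=k,\dots,1$. For $i>k$ we have $8mb_i-l\ge1$ by assumption. For $l<i\le k$, the induction hypothesis gives $b_i\ge\frac18$, so $8mb_i-l\ge m-l\ge1$. Hence $\tau_l(p)=t_l$, which completes the induction. For $k=m$ we obtain $a_0=N$ and $t_1=v_N$. $\square$

### 3.2 Defining the map

We use the following constants, none of which depends on the line:
$$\Gamma=(m+1)^m,\qquad \omega=\frac{\kappa}{96m^2H\Gamma^4},\qquad w_j=\omega^{m+1-j},\qquad \delta=\frac{w_1}{16},\qquad \gamma=\frac{\delta}{32m\Gamma},$$
$$g=\frac{\delta^2}{8}\Big(\frac\gamma2\Big)^{2m},\qquad \sigma=\frac{g}{10m},\qquad \Lambda=4m\Gamma^2,\qquad M=\frac{8\Lambda^2}{\sigma}.$$

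Let $B$ be the $m\times m$ Vandermonde matrix $B_{ij}=j^{\,i-1}$. For a nonempty $S\subseteq\{1,\dots,m\}$, let $B_S$ be its submatrix with the first $|S|$ rows and the columns in $S$. The rows of $B_S^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{l\in S\setminus\{j\}}(t-l)/(j-l)$. Therefore
$$\|B\|_\infty\le\Gamma,\qquad \|B_S^{-1}\|_\infty\le\Gamma. \tag{5}$$

For $\xi\in Q:=[-\frac12,\frac32]^m$, define the registers and the scaled residuals by
$$p_j(\xi)=\frac{(B(\xi-\frac12\mathbf 1))_j}{w_j},\qquad \rho_j(\xi)=w_j\big(p_j(\xi)-\tau_j(p(\xi))\big).$$
By (5), $\|\rho(\xi)\|_\infty\le\Gamma+\omega H\le2\Gamma$. With $\chi(t)=(1-t^2/\delta^2)^+$, let
$$c_j(q)=\gamma^{j-1}\prod_{i<j}\chi(q_i),\qquad f_j(q)=c_j(q)^2q_j,\qquad G(\xi)=B^Tf(\rho(\xi)). \tag{6}$$
Thus the $j$-th residual affects $G$ only when all earlier residuals are small.

To extend $G$ beyond $Q$, let $\pi(t)=t$ on $[0,1]$. Let $\pi'$ decrease linearly to $0$ as $t$ moves from $0$ to $-1$ and from $1$ to $2$, and let $\pi'=0$ outside $[-1,2]$. Applied coordinatewise, $\pi$ maps $\mathbb R^m$ into $Q$. The instance belonging to the line is
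$$F(x)=\sigma x+E\Big(G(\pi(\xi))+M\big(\xi-\pi(\xi)\big)\Big),\qquad \xi=E^Tx. \tag{7}$$
It is continuously differentiable, since $\tau$, $\chi^2$ and $\pi$ are.

The triangular system $p=\tau(p)$ has a unique solution, and it lies in $[0,H]^m$. Let $\xi^\circ$ be the point with these registers, and let $x^\circ=E\xi^\circ$. By (5), $\|\xi^\circ-\frac12\mathbf 1\|_\infty\le\Gamma\omega H<\frac12$. Consequently,
$$\xi^\circ\in[0,1]^m,\qquad\rho(\xi^\circ)=0,\qquad x^\circ\in\mathcal K,\qquad \|x^\circ\|^2\le m,\qquad F(x^\circ)=\sigma x^\circ. \tag{8}$$

## 4 Analysis of the Handicap

In this section we verify (3) for the map (7). We call a diagonal matrix $D$ *admissible* if its diagonal entries lie in $[1-\kappa,1+\kappa]$.

**Lemma 4.1.** Let $u,z\in\mathbb R^m$ satisfy $\|z-Bu\|_\infty\le\frac{\kappa}{8\Gamma^3}\|u\|_\infty$. Then there is an admissible $D$ such that $y=BDu$ satisfies
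$$|y_j-z_j|\le\max_{i<j}|z_i|,\qquad j=1,\dots,m. \tag{9}$$

*Proof.* The case $u=0$ is trivial, so assume $\|u\|_\infty=1$. Put $\eta=z-Bu$, $S=\{i:|u_i|\ge1/(2\Gamma^2)\}$ and $k=|S|$.

By (5), $\|B_Su_S\|_\infty\ge1/\Gamma$. The coordinates outside $S$ contribute at most $1/(2\Gamma)$ to each entry of $Bu$. Hence
$$\max_{i\le k}|z_i|\ge\frac1\Gamma-\frac1{2\Gamma}-\|\eta\|_\infty\ge\frac1{4\Gamma}. \tag{10}$$

Let $u'$ be supported on $S$ with $u'_S=B_S^{-1}(\eta_1,\dots,\eta_k)^T$. Then $\|u'\|_\infty\le\kappa/(8\Gamma^2)$. Put $d_i=1+u_i'/u_i$ for $i\in S$ and $d_i=1$ otherwise. Then $|d_i-1|\le\kappa/4$ and $Du=u+u'$.

The vector $y-z=Bu'-\eta$ vanishes in its first $k$ coordinates. Its other coordinates are at most $\kappa/(8\Gamma)+\kappa/(8\Gamma^3)\le1/(4\Gamma)$ in absolute value. Together with (10), this proves (9). $\square$

Next we show that $f$ remains monotone under errors of the form (9).

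**Lemma 4.2.** Let $q,q'\in[-2\Gamma,2\Gamma]^m$ and $z=q-q'$, and let $y$ satisfy (9). Then $\|f(q)-f(q')\|\le2\|z\|$ and
$$\langle y,f(q)-f(q')\rangle\ge0 .$$
If $q'=0$ and $\|q\|_\infty\ge\delta$, this inner product is at least $g$.

*Proof.* Fix a point $\bar q$ of the segment from $q'$ to $q$, and write $c_j=c_j(\bar q)$ and $\zeta_j=c_jz_j$. For $i<j$, (6) and $|\chi'|\le2/\delta$ give
$$c_j\le\gamma c_i,\qquad |\partial_i(c_j^2)|\le\frac{4\gamma}{\delta}\,c_jc_i .$$
Therefore $(f'(\bar q)z)_j=c_j(\zeta_j+\alpha_j)$, where
$$|\alpha_j|\le\frac{8\Gamma\gamma}{\delta}\|\zeta\|_1=\frac{\|\zeta\|_1}{4m}.$$
Thus $\|\alpha\|\le\frac14\|\zeta\|$. Since $c_j\le1$, this also gives $\|f'(\bar q)z\|\le2\|z\|$.

By (9), $c_jy_j=\zeta_j+\beta_j$ with $|\beta_j|\le\gamma\|\zeta\|_\infty$. Thus $\|\beta\|\le\frac14\|\zeta\|$, and
$$\langle y,f'(\bar q)z\rangle=\langle\zeta+\beta,\zeta+\alpha\rangle\ge\Big(1-\frac14-\frac14-\frac1{16}\Big)\|\zeta\|^2\ge\frac14\|\zeta\|^2 .$$
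Integration along the segment proves the first two claims.

For the last claim, consider $\bar q=tq$ with $0\le t\le\delta/(2\|q\|_\infty)$. There every $\chi(\bar q_i)$ is at least $\frac34$, so $c_j\ge(\gamma/2)^m$. This part of the integral is at least
$$\frac{\delta}{2\|q\|_\infty}\cdot\frac14\Big(\frac\gamma2\Big)^{2m}\|q\|_\infty^2\ge g.\qquad\square$$

**Lemma 4.3.** The map $G$ is $\Lambda$-Lipschitz on $Q$. For $\xi,\xi'\in Q$ there is an admissible $D$ with
$$\langle D(\xi-\xi'),G(\xi)-G(\xi')\rangle\ge0 .$$
If $\xi'=\xi^\circ$ and $\|\rho(\xi)\|_\infty\ge\delta$, the right-hand side can be replaced by $g$.

*Proof.* Let $u=\xi-\xi'$ and $z=\rho(\xi)-\rho(\xi')$. The function $\tau_j$ depends only on the $p_i$ with $i>j$, and $w_j/w_i\le\omega$ for these $i$. Lemma 3.1 and (5) yield
$$\|z-Bu\|_\infty\le12m^2H\omega\,\|Bu\|_\infty\le\frac{\kappa}{8\Gamma^3}\|u\|_\infty .$$
Take $D$ from Lemma 4.1. The inner product in question equals $\langle BDu,f(\rho(\xi))-f(\rho(\xi'))\rangle$, so Lemma 4.2 applies.

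Finally, $\|z\|\le2\sqrt m\,\Gamma\|u\|$ and the spectral norm of $B$ is at most $\sqrt m\,\Gamma$. This gives the Lipschitz constant $4m\Gamma^2$. $\square$

**Lemma 4.4.** The map $F$ is $2M$-Lipschitz. For all $x,x'\in\mathcal J$ there are $d_\nu\in[1-\kappa,1+\kappa]$ such that
$$\sum_\nu d_\nu P_\nu(x,x')\ge\frac\sigma4\|x-x'\|^2. \tag{11}$$
If $x'=x^\circ$ and $\|\rho(\pi(E^Tx))\|_\infty\ge\delta$, then $g$ can be added to the right-hand side.

*Proof.* The Lipschitz constant is at most $\sigma+\Lambda+M\le2M$. Put $\xi=E^Tx$, $\xi'=E^Tx'$ and
$$u=\pi(\xi)-\pi(\xi'),\qquad o=\xi-\xi'-u,\qquad \Delta=G(\pi(\xi))-G(\pi(\xi')).$$
Since $0\le\pi'\le1$, we have $u_\nu o_\nu\ge0$ and $\|u\|\le\|x-x'\|$. Take $D$ from Lemma 4.3 for the points $\pi(\xi),\pi(\xi')$. Using $\frac12\le d_\nu\le2$, we obtain
$$\begin{aligned}
\sum_\nu d_\nu P_\nu(x,x')&\ge\frac\sigma2\|x-x'\|^2+\langle D(u+o),\Delta+Mo\rangle\\
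&\ge\frac\sigma2\|x-x'\|^2+\langle Du,\Delta\rangle-2\Lambda\|o\|\|u\|+\frac M2\|o\|^2 .
\end{aligned}$$
By the choice of $M$, $2\Lambda\|o\|\|u\|\le\frac\sigma4\|u\|^2+\frac M2\|o\|^2$. Both claims now follow from Lemma 4.3. $\square$

## 5 Analysis of the Oracle

We first show that an approximate solution discloses the last label. We then show that an evaluation discloses very little.

**Lemma 5.1.** If $(x,s)$ is a $\sigma$-solution for $F$, then $v_N$ is the integer nearest to $p_1(\pi(E^Tx))$. The exact solution satisfies $\|x\|\le4\sqrt m$.

*Proof.* By (8) and self-duality,
$$\big\langle(x-x^\circ)^{(\nu)},(s-\sigma x^\circ)^{(\nu)}\big\rangle\le\langle x^{(\nu)},s^{(\nu)}\rangle+\sigma\|(x^\circ)^{(\nu)}\|^2 .$$
Hence, for any weights in $[0,2]$,
$$\sum_\nu d_\nu P_\nu(x,x^\circ)\le2\sigma+2m\sigma+2\sigma\|x-x^\circ\|\le(2m+6)\sigma+\frac\sigma4\|x-x^\circ\|^2 .$$
Since $(2m+6)\sigma<g$, Lemma 4.4 forces $\|\rho(\pi(E^Tx))\|_\infty<\delta$. As $\delta\le w_j/16$ for every $j$, Lemma 3.2 gives the first claim.

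For the exact solution, the weighted sum is at most $2m\sigma$. Then (11) gives $\|x-x^\circ\|\le\sqrt{8m}$, and the second claim follows from (8). $\square$

A *call* to the line is a pair $(i,v)$. It is *accepted* if $v=v_i$ and *rejected* otherwise. The answer to an accepted call with $i<N$ also contains $v_{i+1}$. The *calls at $p$* are the initial call $(0,v_0)$, followed by
$$\big(a_j+2^{j-1},\ \lfloor p_j+\tfrac12\rfloor\big),\qquad j=m,\dots,1 .$$
Register $j$ is set exactly when its call is accepted and $p_j$ is at distance less than $\frac14$ from the tested label. So each call can be formed from the answers to the preceding ones.

**Lemma 5.2.** Let $x\in\mathcal J$ and $p=p(\pi(E^Tx))$. If two lines give the same answers to the calls at $p$, then their maps $F$ coincide near $x$.

*Proof.* Both lines have the same numbers $a_i$ at $p$. If the call of register $i$ is accepted, they also have the same $t_i$. If it is rejected, then $b_i\ge\frac14$ for both lines. The factor with index $i$ in (4) then equals $1$ near $p$ for every live register $j<i$. In particular, the same registers are live for both lines.

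Suppose that, for the first line, $|p_l-\tau_l(p)|\le\frac18$ for all $l<j$. We claim that the two functions $\tau_j$ coincide near $p$. If register $j$ is not live, both vanish there by Lemma 3.1. If it is live, it remains to see that the two labels $t_j$ agree.

This is clear if the call of register $j$ is accepted. Otherwise $b_j\ge\frac14$ and $a_{j-1}=a_j$. Lemma 3.2 with $k=j-1$ then gives
$$a_0=a_j+2^{j-1}-1 .$$
Now $a_0$ is either $0$ or the index in the call of the lowest set register. In both cases a call with index $a_0$ is accepted, and its answer contains $v_{a_0+1}=t_j$. The claim is proved.

Let $j$ be the first index with $|p_j-\tau_j(p)|>\frac18$, and let $j=m$ if there is none. By the claim, $\tau_1,\dots,\tau_j$ are the same near $p$ for both lines. If $j<m$, then $|\rho_j|>w_j/8>\delta$ near the given point. Hence $c_{j+1},\dots,c_m$ vanish there, and $f$ does not depend on $\rho_{j+1},\dots,\rho_m$. The two maps therefore coincide near $x$. $\square$

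## 6 Complexity Analysis

We can now prove the main lower bound.

**Theorem 6.1.** Let $\mathcal K$ be a product of $m\ge2$ symmetric cones, and let $0<\kappa\le\frac12$. There are a number $\varepsilon>0$ with
$$\log\varepsilon^{-1}=O(m^3\log m+m^2\log\kappa^{-1})$$
and a finite family of maps $\mathcal J\to\mathcal J$ with the following properties.

1. Each map is continuously differentiable, $1$-Lipschitz, and Cartesian $P_*(\kappa)$ with modulus $\varepsilon$. Its problem (1) has a unique solution, and this solution satisfies $\|x\|\le4\sqrt m$.
2. For every randomized algorithm that makes at most $2^m-3$ local evaluations, there is a map in the family for which it finds an $\varepsilon$-solution with probability at most $2^{-m}$.

*Proof.* Take $H=8^m$ and $\varepsilon=\sigma/(8M)$, and consider the maps $F/(2M)$ of all lines with $v_0=1$. The estimate of $\log\varepsilon^{-1}$ follows from the list of constants in Section 3.2. Property 1 follows from (3) and Lemmas 4.4 and 5.1. An $\varepsilon$-solution for $F/(2M)$ yields a $\sigma$-solution for $F$, and hence determines $v_N$ by Lemma 5.1.

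Choose $v_1,\dots,v_N$ independently and uniformly, and fix the random choices of the algorithm. By Lemma 5.2, we may answer each evaluation with the answers to the corresponding calls.

Consider a modified run in which, during the $k$-th evaluation, every call with index greater than $k$ is rejected. All other calls are answered correctly. If no line is consistent with the answers, the run stops with an arbitrary fixed output.

The answers during the $k$-th evaluation of this run depend only on $v_0,\dots,v_{k+1}$. By induction, its $k$-th point and the calls made there depend only on $v_0,\dots,v_k$. Each forced rejection is therefore wrong with probability at most $1/H$.

After at most $N-2$ evaluations, the output of the modified run is independent of $v_N$. It determines the correct last label with probability at most $1/H$. The true run equals the modified run unless some forced rejection is wrong. The probability of success is thus at most
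$$\frac{m(N-2)+1}{H}\le\frac{m2^m}{8^m}\le2^{-m}.$$
Averaging over the random choices of the algorithm and then over the lines proves property 2. $\square$

**Remark 6.1.** A good starting point does not help. For $x^0=10m\,e$ we have $\pi(E^Tx^0)=\frac32\mathbf 1$. From (7), Lemma 4.3 and $G(\xi^\circ)=0$ we obtain
$$\|F(x^0)-(\sigma+M)x^0\|\le\tfrac52M\sqrt m .$$
So $x^0$ is strictly feasible for every line, and $\|x^0\circ F(x^0)/\mu-e\|\le\frac14$ for $\mu=100m^2(\sigma+M)$.

Applying the theorem to the orthant, whose dimension is $m$, gives the following.

**Corollary 6.1.** For no fixed $\kappa>0$ can complementarity problems with $1$-Lipschitz, continuously differentiable $P_*(\kappa)$ maps be solved to accuracy $\varepsilon$ with a number of local evaluations polynomial in the dimension and $\log\varepsilon^{-1}$. This remains true if the map has modulus $\varepsilon$ and the solution has norm at most $4\sqrt m$.

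### 6.1 Piecewise linear maps given by circuits

Fix a rational $\kappa>0$. The problem $\mathrm{PL}(\kappa)$ has as input a rational $\sigma_0>0$ and a Boolean circuit. The circuit assigns a vector in $\mathbb Q^m$, in binary fixed-point notation, to each point of the grid of mesh $h=2^{-\ell}$ in $[0,1]^m$.

Let $\tilde F$ be the piecewise linear interpolant on the standard Freudenthal triangulation. This triangulation divides each grid cube into $m!$ simplices according to the order of the coordinates. The task is to find one of the following:

- a rational $x\in[0,1]^m$ such that, for each $i$,
$$x_i>0\ \Rightarrow\ \tilde F_i(x)\le0,\qquad x_i<1\ \Rightarrow\ \tilde F_i(x)\ge0; \tag{12}$$
- a *violation*, that is, a rational pair $x,x'\in[0,1]^m$ for which (2) fails for $\tilde F$, with scalar blocks and modulus $\sigma_0$.

The proof below shows that an answer of polynomial length always exists.

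We use the UEOPL-completeness of the problem UniqueForwardEOPL+1 [15] in the following form, which we call $\mathrm{LINE}$. A circuit accepts or rejects pairs $(i,v)$ with $0\le i\le N=2^m-1$ and $1\le v\le H$. A second circuit computes a label $\operatorname{succ}(i,v)$, and an accepted pair $(0,v_0)$ is given. One has to find

- **(L1)** an accepted pair with index $N$; or
- **(L2)** an accepted pair $(i,v)$ with $i<N$ such that $(i+1,\operatorname{succ}(i,v))$ is rejected; or
- **(L3)** two different accepted pairs with the same index.

In the terminology of [15], the accepted pairs are the vertices that are not self-loops, and the index is the potential.

**Theorem 6.2.** For every fixed rational $\kappa>0$, the problem $\mathrm{PL}(\kappa)$ is UEOPL-complete.

*Proof.* **Hardness.** A violation for $\kappa$ is also a violation for any smaller value, so we may assume $\kappa\le\frac12$. Take an instance of $\mathrm{LINE}$ with $m\ge2$. By adding rejected labels, assume $H>2(m+1)^2$. We answer calls by the two circuits.

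Consider a set of at most $2(m+1)^2$ calls that includes the initial one. Collect its accepted pairs and their successors. If these do not yield a solution of type (L2) or (L3), then some line *explains* the calls, in the sense that it gives the same answers. Such a line takes the collected label at each index that has one, and a fixed untested label at every other index. It has a short description and can be found in polynomial time.

We use the construction of Section 3 for the orthant. On $[0,1]^m$ it reduces to $F(x)=\sigma x+G(x)$. At a grid point $x$, our circuit performs the calls at $p(x)$. If they yield (L2) or (L3), it outputs $0$. Otherwise it outputs $F(x)$ for an explaining line, rounded to accuracy $h^2$. By Lemma 5.2, this value does not depend on the explaining line. We put $\sigma_0=\sigma/8$.

All constants of Section 3.2 have polynomial length. By Lemma 3.1 and (6), $F$ and its derivative have Lipschitz constants at most $2^{\mathrm{poly}}$ on the cube, uniformly over all lines. Each simplex has an edge parallel to each axis, and the partial derivatives of an interpolant are the difference quotients along these edges. Hence a polynomial value of $\ell$ ensures the following for every line: the interpolant of the rounded values differs from $F$ by a map whose supremum norm and Lipschitz constant are at most $\sigma/16$.

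Suppose a violation $x,x'$ is returned. Perform the calls at all vertices of two simplices containing $x$ and $x'$. If a line explained them, then (11) would give (3) for $\tilde F$ at this pair, with modulus $\frac\sigma4-2\cdot\frac\sigma{16}=\sigma_0$. This is impossible, so the calls yield (L2) or (L3).

Suppose instead that $x$ satisfies (12). Perform the calls at $p(x)$ and at the vertices of a simplex containing $x$. Unless they yield (L2) or (L3), take an explaining line. By (12), $(x_i-x_i^\circ)\tilde F_i(x)\le0$ for all $i$. Using (8), we get for all weights in $[0,2]$
$$\sum_i d_i(x_i-x^\circ_i)\big(F_i(x)-F_i(x^\circ)\big)\le4m\sigma<g .$$
Lemma 4.4 gives $\|\rho(x)\|_\infty<\delta$. By Lemma 3.2, the last call at $p(x)$ has index $N$ and is accepted. This is a solution of type (L1).

**Membership.** For $0\le k\le m$ and $\theta\in[0,1]^{m-k}$, subproblem $(k,\theta)$ asks for a point $x$ with $(x_{k+1},\dots,x_m)=\theta$ that satisfies (12) for all $i\le k$. Two different solutions of one subproblem have $P_i\le0$ for all $i$, so they form a violation.

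Let $\Lambda_0\le2^{\mathrm{poly}}$ be a Lipschitz constant of $\tilde F$. If $P_i(x,x')\le0$ for all $i\ne k$ and the pair is not a violation, then
$$\sigma_0\|x-x'\|^2\le(1+4\kappa)\Lambda_0|x_k-x_k'|\,\|x-x'\| .$$
With $C=(1+4\kappa)\Lambda_0^2/\sigma_0$, this implies
$$|\tilde F_k(x)-\tilde F_k(x')|\le C|x_k-x'_k|. \tag{13}$$

Let $A$ be a polynomially bounded integer, to be fixed below. We solve $(k,\theta)$ recursively when the entries of $\theta$ are multiples of $2^{-(m-k)A}$. The case $k=0$ is trivial. For $k\ge1$, let $x(t)$ denote the answer to $(k-1,(t,\theta))$.

If $\tilde F_k(x(0))\ge0$ or $\tilde F_k(x(1))\le0$, we are done. Otherwise bisection finds $t<t'$ with
$$t'-t=2^{-(m-k+1)A},\qquad \tilde F_k(x(t))<0\le\tilde F_k(x(t')).$$
Unless these two points form a violation, (13) gives $|\tilde F_k(x(t))|\le C\,2^{-(m-k+1)A}$.

Take a simplex containing $x(t)$, and minimize $-\tilde F_k(y)$ over its points $y$ subject to $\tilde F_k(y)\le0$, $(y_{k+1},\dots,y_m)=\theta$, and the following constraints for $i<k$:

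- $\tilde F_i(y)=0$, if $\tilde F_i(x(t))=0$;
- $y_i=0$ and $\tilde F_i(y)\ge0$, if $\tilde F_i(x(t))>0$;
- $y_i=1$ and $\tilde F_i(y)\le0$, if $\tilde F_i(x(t))<0$.

This is a linear program for which $x(t)$ is feasible, and $\theta$ occurs only in its right-hand side. By Cramer's rule, its optimal value is either $0$ or at least $2^{-(m-k)A-A_0}$, where $A_0$ is polynomial in the input length and independent of $A$. Choose $A$ with $C\,2^{-A}<2^{-A_0}$. Then the optimal value is $0$, and an optimal vertex solves $(k,\theta)$. This vertex has polynomial length.

By repeating recursive requests, we may assume that each subproblem with $k\ge1$ makes exactly $2^n$ of them, for a common $n$ with $2^n$ polynomially bounded. Number the requests at level $0$ by $i=0,\dots,2^{nm}-1$. The digits of $i$ in base $2^n$ tell how many answers each active subproblem has already received. We use the list of these answers, canonically encoded, as the label at index $i$.

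A list is accepted if it has the prescribed numbers of answers, and each answer respects the length bound and solves the subproblem determined by the preceding answers. This can be tested in polynomial time, and the empty list is accepted at index $0$. The successor circuit continues the recursion to the next request at level $0$. If it meets a violation, it returns a rejected label.

This defines an instance of $\mathrm{LINE}$. From a solution of type (L1) or (L2), continuing the recursion gives a point satisfying (12) or a violation in polynomial time. In a solution of type (L3), the first position where the two lists differ holds two different solutions of one subproblem, which form a violation. $\square$

Since the $P$-matrix LCP belongs to UEOPL [15], we obtain a consequence for linear problems.

**Corollary 6.2.** For every fixed rational $\kappa>0$, the $P$-matrix LCP with arbitrary handicap reduces in polynomial time to $\mathrm{PL}(\kappa)$.

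## 7 Conclusion

We proved that nonlinear Cartesian $P_*(\kappa)$ complementarity problems require exponentially many local evaluations in the number of cones, for every $\kappa>0$ and at an accuracy of polynomially many bits. The piecewise linear problem on the cube, given by a circuit, is UEOPL-complete. Polynomial bounds for affine $P_*(\kappa)$ problems therefore depend on more than the defining inequality and Lipschitz continuity. Our maps are nonlinear, so the results leave open whether the linear problem can be solved in time polynomial in $\log(2+\kappa)$. We have not tried to minimize the number of bits of accuracy in Theorem 6.1.
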